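# THE COST OF SEPARATE PRIMAL AND DUAL SCALING IN POTENTIAL REDUCTION FOR THE POSITIVE SEMI-DEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case behavior of the Kojima-Megiddo-Ye direction on positive semi-definite linear complementarity problems of large order $n$, for potential parameter $n+\sqrt n$ and a line search with an explicit cap on the step. From starting points of centrality measure at most $b$, reducing the gap by a factor $2^t$ takes $\Theta(\sqrt n\,t+b\min\{b,n\})$ iterations. Well-centered starts thus give $O(\sqrt n\,t)$ iterations without symmetric scaling. From badly centered starts, the known bound $O(n^2t)$ for parameter $2n$ is attained, even with an unrestricted exact line search.

## 1. *Introduction*

Let $M$ be a positive semi-definite $n\times n$ matrix, possibly nonsymmetric, and let $q\in\mathbb R^n$. The linear complementarity problem (LCP) asks for $x,y\ge0$ with $y=Mx+q$ whose gap $x^Ty$ is zero. We consider methods that start from a given point $z^0$ of

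$$S_{++}:=\{z=(x,y):\ y=Mx+q,\ x>0,\ y>0\}$$

and decrease the potential function

$$f(z):=(\rho-n)\ln x^Ty+\psi(z),\qquad \psi(z):=-\sum_j\ln\frac{nx_jy_j}{x^Ty}.$$

The centrality measure $\psi$ is nonnegative and vanishes exactly on the central path. We write $\psi_0:=\psi(z^0)$ and count the iterations needed to divide the gap by $2^t$, where $t\ge1$. If units are chosen so that the initial gap is 1, the customary hypothesis $f(z^0)=O((\rho-n)t)$ says that $\psi_0=O((\rho-n)t)$.

Kojima, Mizuno and Yoshise [7] take $\rho=n+\sqrt n$, scale $x$ and $y$ symmetrically, and need $O(\sqrt n\,t+\psi_0)$ iterations. Todd [9] proves the same for projected steepest descent in that scaling. Kojima, Megiddo and Ye [6] (see also [10, 11]) use projected steepest descent after scaling $x$ and $y$ separately to vectors of ones. For their direction the bound is $O(n^2t)$, with $\rho-n$ of order $n$, and we know of no later improvement. Todd observes that separate scaling destroys the semi-definiteness of $M$, and argues that it is therefore the wrong choice for such problems.

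This comparison rests on two upper bounds. We ask what separate scaling really costs, and whether the cost comes from the accuracy $t$ or from the starting point. For the step rules below it comes entirely from the starting point.

In sections 2 and 3 we show that, with $\rho=n+\sqrt n$ and a capped line search, the direction of [6] needs

$$O\big(\sqrt n\,t+\psi_0\min\{\psi_0,n\}\big) \tag{1.1}$$

iterations. This is $O(\sqrt n\,t)$ whenever $\psi_0=O(n^{1/4}t^{1/2})$. With $\rho=2n$ and $\psi_0=O(t)$ we obtain $O(nt)$. In section 4 we show that (1.1) is sharp for large $n$. Its second term is present for an unrestricted line search too, and for a symmetric $M$ of condition number below 6. The same example shows that $O(n^2t)$ cannot be improved under the customary hypothesis. In section 5 we find scalings that avoid this extra cost although they do not preserve semi-definiteness. We do not know whether (1.1) holds without the cap.

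For linear programming, $O(\sqrt n\,t)$ bounds with separately scaled primal or dual steps are known; see Gonzaga and Todd [4]. There the gap is linear on the feasible set. Here its curvature can hold the decrease of $f$ in one iteration to $O(1/n)$, so no proof by a fixed decrease per iteration is possible. We show that the curvature is harmless on average. The tool is the Bregman distance of the barrier, used as it is for Hessian gradient flows [2] and for mirror descent under relative strong convexity [8]; see also [3] for logarithmic barriers. Those analyses treat a fixed convex objective. In ours the reference point must move along the central path, and the decrease of $f$ pays for its motion.

Throughout, $e$ is a vector of ones, $X$ and $Y$ are the diagonal matrices of $x$ and $y$, and products and quotients of vectors are componentwise. All implied constants are absolute. We assume

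$$n+\sqrt n\le\rho\le4n,\qquad\text{and set}\quad \nu:=(\rho-n)/\sqrt n\ge1. \tag{1.2}$$

## 2. *Separately scaled steepest descent*

At a point $z\in S_{++}$ put

$$\mu:=x^Ty/\rho,\qquad w:=XYe/\mu,\qquad u:=w-e,$$

so that $e^Tw=\rho$. After separate scaling the gradient of $f$ is $(u,u)$, and the feasible directions form the $n$-dimensional subspace

$$L:=\{(\xi,\eta):\ Y\eta=MX\xi\}.$$

Semi-definiteness of $M$ gives

$$\sum_jw_j\xi_j\eta_j\ge0\qquad\text{for all }(\xi,\eta)\in L. \tag{2.1}$$

The direction of [6] is the orthogonal projection $d=(\xi,\eta)$ of $(u,u)$ onto $L$, and the next iterate is

$$z_i^+:=z_i(1-\theta d_i),\qquad i=1,\dots,2n. \tag{2.2}$$

We write $\delta:=\|d\|$, so that $\delta^2=u^T(\xi+\eta)$, and define

$$\bar\theta:=\frac1{8(1+\|d\|_\infty^2)}. \tag{2.3}$$

Every $\theta\in[0,\bar\theta]$ satisfies $\theta\le1/8$, $\theta\|d\|_\infty\le1/16$ and $\theta\|d\|_\infty^2\le1/8$. In particular $z^+\in S_{++}$. We consider three step rules.

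- The *capped line search* minimizes $f(z^+)$ over $[0,\bar\theta]$.
- The *explicit step* is $\theta=\min\{\bar\theta,\,1/(2+2w_{\max})\}$.
- The *unrestricted line search* minimizes $f(z^+)$ over all $\theta\ge0$ with $z^+>0$.

**Theorem 1.** Suppose $M$ is positive semi-definite, $z^0\in S_{++}$, $t\ge1$, and (1.2) holds. With the capped line search or the explicit step, iteration (2.2) divides the gap by $2^t$ within

$$O\big((\rho-n)t+\psi_0\min\{\nu^2\psi_0,\,n\}\big)$$

iterations.

We begin with what can be said about a single iteration. The first lemma is a variant of the basic estimate of [7].

**Lemma 1.** Let $R:=\sum_ju_j^2/w_j$. Then $R\ge1/2$ and $w_{\min}R\ge1/4$, and some $(\xi',\eta')\in L$ satisfies

$$u^T(\xi'+\eta')=R,\qquad \sum_jw_j(\xi_j'^2+\eta_j'^2)\le R. \tag{2.4}$$

Consequently $\delta\ge1/2$.

*Proof.* By Cauchy-Schwarz, $R\ge(e^Tu)^2/e^Tw=(\rho-n)^2/\rho\ge1/2$. This gives $w_{\min}R\ge1/4$ if $w_{\min}\ge1/2$. Otherwise $w_{\min}R\ge(1-w_{\min})^2\ge1/4$.

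By (2.1), the map $(\xi',\eta')\mapsto\xi'+\eta'$ is one-to-one on $L$, and hence onto $\mathbb R^n$. Choose $\xi'+\eta'=u/w$. Then (2.4) follows from (2.1), and $\delta\ge R/\|(\xi',\eta')\|\ge(w_{\min}R)^{1/2}$. ∎

Let $\beta:=\sum_jw_j\xi_j\eta_j$, so that $0\le2\beta\le w_{\max}\delta^2$. A step $\theta$ multiplies the gap by

$$\gamma(\theta):=\frac1\rho\sum_jw_j(1-\theta\xi_j)(1-\theta\eta_j)=1-\frac{\theta(\delta^2+e^Td)}\rho+\frac{\theta^2\beta}\rho \tag{2.5}$$

and changes $f$ by

$$\phi(\theta):=\rho\ln\gamma(\theta)-\sum_i\ln(1-\theta d_i).$$

We have $\phi'(0)=-u^T(\xi+\eta)=-\delta^2$. If $\theta\|d\|_\infty\le1/16$, then $\gamma(\theta)\ge(15/16)^2$, and so

$$\phi''(\theta)\le\frac{2\beta}{\gamma(\theta)}+\sum_i\frac{d_i^2}{(1-\theta d_i)^2}\le2(2\beta+\|d\|^2). \tag{2.6}$$

We also need the following implication, valid for any $\theta>0$ with $z^+>0$:

$$\phi(\theta)\le0\ \text{ and }\ \theta|e^Td|\le\rho\quad\Longrightarrow\quad\theta\beta\le(1+2\theta)\delta^2. \tag{2.7}$$

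To see it, put $\tau:=\theta e^Td/\rho\in[-1,1]$. From $\phi(\theta)\le0$ we get $\gamma(\theta)\le\exp(-\tau)\le1-\tau+\tau^2$. Now use (2.5) and $(e^Td)^2\le2n\delta^2\le2\rho\delta^2$.

**Lemma 2.** With the capped line search or the explicit step,

a) $f(z)-f(z^+)\ge\theta\delta^2/12$;

b) $1\le40\,\theta\delta^2+2\theta w_{\max}$;

c) $|\ln(\mu^+/\mu)|\le2\theta(\delta^2/n+\delta/\sqrt n)$;

d) $\psi(z^+)\le\psi(z)+12\nu^2\theta$.

*Proof.* By (2.6), $\phi''\le2(1+w_{\max})\delta^2$ on $[0,\bar\theta]$. Hence the explicit step has $\phi(\theta)\le-\theta\delta^2/2$. Moreover $\phi'<0$ before that step is reached, so the capped line search goes at least as far. For both rules, then, $1/\theta\le8+8\delta^2+2w_{\max}$, and (b) follows from $\delta\ge1/2$.

For both rules (2.7) applies and gives $\theta\beta\le5\delta^2/4$. Thus $\theta(2\beta+\delta^2)\le3\delta^2$, and for the line search

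$$\phi(\theta)\le\phi(\theta/6)\le-\theta\delta^2/6+\theta^2(2\beta+\delta^2)/36\le-\theta\delta^2/12.$$

This proves (a). Since $|\delta^2-\theta\beta|\le\delta^2$, (2.5) gives $\rho|\gamma-1|\le\theta(\delta^2+\sqrt{2n}\,\delta)$. Together with $|\ln\gamma|\le(16/15)^2|\gamma-1|$, this yields (c).

Finally, $-\sum_i\ln(1-\theta d_i)\le\frac{16}{15}\theta\|d\|_1\le2\theta\sqrt n\,\delta$, so

$$\psi(z^+)-\psi(z)=\frac n\rho\,\phi(\theta)-\frac{\rho-n}\rho\sum_i\ln(1-\theta d_i)\le\frac n\rho\,\theta\Big(2\nu\delta-\frac{\delta^2}{12}\Big)\le12\nu^2\theta.\qquad∎$$

Consider iterations $k=0,\dots,N-1$, and let $A:=\sum_{k<N}\theta_k\delta_k^2$. If the gap at $z^N$ still exceeds $2^{-t}$ times the initial gap, then (a) and (b) give

$$A\le12\big((\rho-n)t+\psi_0\big),\qquad N\le40A+2\sum_{k<N}\theta_kw_{\max}^k. \tag{2.8}$$

The trivial estimate $w_{\max}\le\rho$ would lose a factor $n$ here. The next section proves the following replacement.

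**Lemma 3.** Under the hypotheses of theorem 1, for every $N$,

$$\sum_{k<N}\theta_kw_{\max}^k=O\big(A+\nu^2+\psi_0\min\{\nu^2\psi_0,n\}\big).$$

Theorem 1 follows from (2.8) and lemma 3, because $\nu^2\le3(\rho-n)$ and $\psi_0\le1+\psi_0\min\{\nu^2\psi_0,n\}$.

## 3. *Curvature on average*

Let $h(a):=a-1-\ln a\ge0$ for $a>0$. We use the elementary inequalities

$$a\le2+2h(a),\qquad(a-1)^2\le2\max\{1,a\}\,h(a),\qquad h(\exp\ell)\le\tfrac12\ell^2\exp|\ell|. \tag{3.1}$$

For a positive vector $a$, let $h(a):=\sum_ih(a_i)$. The first two inequalities imply $\|a-e\|\le2(1+h(a))$. Since $\psi(z)=h(nw/\rho)$, we also have

$$w_{\max}\le\min\{2+2h(w),\ 8+8\psi(z),\ 4n\}. \tag{3.2}$$

We use one standard fact [5]: if $M$ is positive semi-definite and $S_{++}\ne\emptyset$, then for each $\bar\mu>0$ there is a point $z(\bar\mu)=(\bar x,\bar y)\in S_{++}$ with $\bar x_j\bar y_j=\bar\mu$ for all $j$. From $(x-\bar x)^T(y-\bar y)\ge0$ we obtain

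$$\bar x^Ty+x^T\bar y\le x^Ty+n\bar\mu\qquad\text{for all }z\in S_{++}. \tag{3.3}$$

The Bregman distance of the logarithmic barrier between $z(\bar\mu)$ and $z$ is

$$D_{\bar\mu}(z):=h\big(z(\bar\mu)/z\big).$$

The next lemma shows that a large value of $h(w)$ drives this distance down, even when $f$ hardly moves.

**Lemma 4.** For every $\bar\mu>0$ and $\theta\in[0,\bar\theta]$,

$$D_{\bar\mu}(z^+)\le(1-\theta/2)D_{\bar\mu}(z)+\theta\big[\delta^2+n\,h(\bar\mu/\mu)-h(w)\big].$$

*Proof.* Let $a:=z(\bar\mu)/z$ and $D:=h(a)$. Since $a-e\in L$ and $d$ is the projection of $(u,u)$ onto $L$,

$$(a-e)^Td=(a-e)^T(u,u)=\frac{\bar x^Ty+x^T\bar y}\mu-2\rho-e^T(a-e).$$

Here $e^T(a-e)=D+n\ln(\bar\mu/\mu)-\sum_j\ln w_j$. Using (3.3) and $h(w)=\rho-n-\sum_j\ln w_j$, we find

$$(a-e)^Td\le n\,h(\bar\mu/\mu)-h(w)-D. \tag{3.4}$$

Next,

$$D_{\bar\mu}(z^+)-D=\sum_i\Big[\frac{a_i\theta d_i}{1-\theta d_i}+\ln(1-\theta d_i)\Big]\le\theta(a-e)^Td+\frac{16}{15}\theta^2\sum_ia_id_i^2.$$

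By (3.1), $\sum_ia_id_i^2\le2\delta^2+2\|d\|_\infty^2D$. By (2.3), the last term of the display is therefore at most $\frac4{15}\theta(\delta^2+D)$. Combining this with (3.4) proves the lemma. ∎

We must also bound the initial distance for every choice of the reference point.

**Lemma 5.** Let $\hat\mu:=(x^0)^Ty^0/n$. For every $\bar\mu>0$,

$$D_{\bar\mu}(z^0)\le15\exp(2\psi_0)\,\big(1+n\,h(\bar\mu/\hat\mu)\big).$$

*Proof.* Let $\hat z:=z(\hat\mu)$. For any $z\in S_{++}$, (3.3) gives

$$h(z/\hat z)=\frac{\hat x^Ty+x^T\hat y}{\hat\mu}-2n-\sum_j\ln\frac{x_jy_j}{\hat\mu}\le\sum_jh(x_jy_j/\hat\mu).$$

So $a:=z(\bar\mu)/\hat z$ and $c:=\hat z/z^0$ satisfy $h(a)\le n\,h(\bar\mu/\hat\mu)$ and $h(e/c)\le\psi_0$. The latter implies $c_i\le\exp(1+\psi_0)$ for each $i$. By (3.1),

$$h(c_i)\le h(c_i)+h(1/c_i)=c_i(1/c_i-1)^2\le2\max\{c_i,1\}\,h(1/c_i).$$

Hence $1+h(c)\le1+2\psi_0\exp(1+\psi_0)\le3\exp(2\psi_0)$. Finally,

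$$D_{\bar\mu}(z^0)=h(ac)=h(a)+h(c)+(a-e)^T(c-e)\le5(1+h(a))(1+h(c)).\qquad∎$$

*Proof of lemma 3.* Let $P_k:=\prod_{i<k}(1-\theta_i/2)^{-1}$, so that $P_0=1$ and $P_k<P_{k+1}\le\frac{16}{15}P_k$. Divide the iterations into consecutive nonempty *epochs*

$$E_m:=\{k<N:\ 2^m\le P_k<2^{m+1}\},\qquad m=0,1,\dots.$$

Then

$$2^m\le P_{k+1}\le2^{m+2}\ \ (k\in E_m),\qquad\sum_{k\in E_m}\theta_k\le2\ln\tfrac{32}{15}<2. \tag{3.5}$$

For $j\le m$, let $A_{jm}$ be the sum of $\theta_k\delta_k^2$ over $E_j\cup\dots\cup E_m$, and write $r:=m-j+1$ for the number of these epochs. Call epoch $m$ *early* if $m<6\psi_0$, *busy* if $A_{jm}\ge rn/400$ for some $j\le m$, and *regular* if it is neither. We bound the contribution of each kind to $\sum\theta_kw_{\max}^k$.

*Early epochs.* Their step sizes add up to at most $12\psi_0+2$. By lemma 2(d), $\psi=O(\nu^2(1+\psi_0))$ throughout them. By (3.2), they contribute

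$$O\big((1+\psi_0)\min\{\nu^2(1+\psi_0),n\}\big)=O\big(\nu^2+\psi_0\min\{\nu^2\psi_0,n\}\big).$$

*Busy epochs.* We use the covering argument of the Hardy-Littlewood maximal inequality. Take the last busy $m$ and a corresponding $j$, then the last busy epoch before $j$, and so on. The resulting intervals $[j,m]$ are disjoint and cover all busy epochs, and each contains at most $400A_{jm}/n$ epochs. So there are at most $400A/n$ busy epochs. Each contributes at most $8n$, by (3.2) and (3.5), for a total of $O(A)$.

*Regular epochs.* Let $m$ be regular and $T:=1+\max E_m$. We take $\bar\mu:=\mu_T$ as the reference value for the whole history up to $T$. For $j\le m$ and $k\in E_j$, lemma 2(c), Cauchy-Schwarz and $A_{jm}<rn/400$ give

$$\Big|\ln\frac{\bar\mu}{\mu_k}\Big|\le\frac{2A_{jm}}n+2\Big(\frac{2rA_{jm}}n\Big)^{1/2}\le3\Big(\frac{rA_{jm}}n\Big)^{1/2}\le\frac{3r}{20}. \tag{3.6}$$

By (3.1), it follows that $n\,h(\bar\mu/\mu_k)\le\frac92\,r(4/3)^rA_{jm}$.

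Multiply the inequality of lemma 4 at iteration $k$ by $P_{k+1}$ and sum over $k<T$. The distances telescope, and $D_{\bar\mu}(z^T)\ge0$, so

$$\sum_{k<T}P_{k+1}\theta_kh(w^k)\le D_{\bar\mu}(z^0)+\sum_{k<T}P_{k+1}\theta_k\big[\delta_k^2+n\,h(\bar\mu/\mu_k)\big].$$

By (3.5), the terms on the right with $k\in E_j$ add up to at most $2^{j+2}\cdot10\,r(4/3)^rA_{jm}$. Keeping only $k\in E_m$ on the left and dividing by $2^m$, we obtain

$$\sum_{k\in E_m}\theta_kh(w^k)\le2^{-m}D_{\bar\mu}(z^0)+80\sum_{j\le m}r(2/3)^rA_{jm}. \tag{3.7}$$

Now sum (3.7) over the regular epochs, each with its own $\bar\mu$. An epoch lies in at most $r$ intervals $[j,m]$ of length $r$. Hence the last terms add up to at most $80A\sum_{r\ge1}r^2(2/3)^r=O(A)$.

For the first terms, note that $\hat\mu=(\rho/n)\mu_0$ and $0\le\ln(\rho/n)\le\min\{\nu/\sqrt n,\ln4\}$. Thus (3.1) and (3.6), with $k=j=0$, give

$$n\,h(\bar\mu/\hat\mu)\le4\big(9(m+1)A+\nu^2\big)(4/3)^{m+1}.$$

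Since $(m+1)(2/3)^m=O(\exp(-m/3))$, lemma 5 yields

$$2^{-m}D_{\bar\mu}(z^0)=O\big(\exp(2\psi_0-m/3)\,(A+\nu^2)\big).$$

The sum of these bounds over $m\ge6\psi_0$ is $O(A+\nu^2)$.

Finally, $\theta w_{\max}\le8\theta\delta^2+2\theta h(w)$ by (3.2) and lemma 1. The regular epochs therefore contribute $O(A+\nu^2)$. This proves lemma 3, and with it theorem 1. ∎

## 4. *Zigzagging from a badly centered start*

We now show that the early epochs can be as expensive as the proof allows. In our example four tiny variables pin the others in a narrow valley. Steepest descent then zigzags across the valley, as in Akaike's analysis of quadratic functions [1], and the tiny variables grow very slowly.

Let $n$ be larger than a suitable absolute constant, let (1.2) hold, and let $b\ge n^{1/4}$. Set

$$n':=n-4,\qquad\alpha:=(\min\{b,n\}/6)^{1/2},\qquad\epsilon:=\exp(-b/8),$$

$$\kappa:=\frac{2\alpha^2}{2\alpha^2+n'},\qquad K:=1+\frac{\rho\kappa}2.$$

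Then $K=\Theta(\min\{b,n\})$, so $K$ is large. Consider the LCP

$$\begin{aligned}
y_1&=x_1+x_3/2,\qquad y_2=x_2+x_3/2,\\
y_3&=x_3+(x_1+x_2)/2-\alpha,\\
y_4&=x_4+\textstyle\sum_{j\ge5}x_j/n'-1,\\
y_j&=x_j+x_4/n'\qquad(j\ge5).
\end{aligned} \tag{4.1}$$

Its matrix is symmetric, with eigenvalues $1$, $1\pm1/\sqrt2$ and $1\pm1/\sqrt{n'}$. We start from

$$x_1=\alpha(1+1/K),\quad x_2=\alpha(1-1/K),\quad x_3=x_4=\epsilon,\quad x_j=1\ \ (j\ge5). \tag{4.2}$$

Here $y_3=y_4=\epsilon$, the products $x_jy_j$ with $j\ne3,4$ are at least 1, and $x^Ty\le n+3\alpha^2$. Hence

$$\psi_0=n\ln(x^Ty/n)-\sum_j\ln x_jy_j\le3\alpha^2+4\ln(1/\epsilon)\le b.$$

For a point of $S_{++}$ with $x_1\ne x_2$, define

$$s:=(x_1-x_2)/(2\alpha),\qquad\sigma:=\ln(K|s|).$$

Call the point *pinned* if $x_5=\dots=x_n$, the variables $x_3,y_3,x_4,y_4$ are at most $\sqrt\epsilon$, and $|\sigma|\le2$. The starting point is pinned, with $\sigma=0$.

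We write $\approx$ for equality up to $O(n^C\sqrt\epsilon)$ with $C$ an absolute constant. Since $\sqrt\epsilon\le\exp(-n^{1/4}/16)$, such an error is smaller than any fixed power of $1/n$, and hence of $1/K$.

**Lemma 6.** At a pinned point the capped and unrestricted line searches have the same minimizers. Each minimizer satisfies $\theta=O(1/K)$, multiplies each of $x_3,y_3,x_4,y_4$ by at most $1+2\theta$, preserves $x_5=\dots=x_n$, and gives

$$\sigma^+=-\sigma-\frac{1+\exp(-2\sigma)}K+O(K^{-2}). \tag{4.3}$$

*Proof.* Permuting the indices $j\ge5$ leaves $L$ and $u$ unchanged, so the equalities $x_5=\dots=x_n$ are preserved. By (4.1), $z\approx z^*$, where

$$x^*=y^*=\big(\alpha(1+s),\ \alpha(1-s),\ 0,\ 0,\ 1,\dots,1\big).$$

The subspace $L$ is the null space of $B:=(MX,-Y)$. The rows of the corresponding matrix $B^*$ at $z^*$ are the linear forms

$$x_j^*(\xi_j-\eta_j)\ \ (j\ne3,4),\qquad\frac\alpha2\big((1+s)\xi_1+(1-s)\xi_2\big),\qquad\frac1{n'}\sum_{j\ge5}\xi_j.$$

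We can give the last two forms any values by choosing $\xi_1$ and a common value for $\xi_5,\dots,\xi_n$, and then the others by choosing $\eta$. This shows that $B^*$ has a right inverse of norm $O(\sqrt n)$. Its entries are $O(\sqrt n)$, so the projection matrix $I-B^T(BB^T)^{-1}B$ is $\approx$ the one for $B^*$.

Also $u\approx u^*$, where $u^*$ is computed at $z^*$. We have $u_3^*=u_4^*=-1$ and $u_5^*=\dots=u_n^*$. The gap at $z^*$ is $(2\alpha^2+n')(1+\kappa s^2)$, from which

$$\frac{2u_1^*}{1+s}-\frac{2u_2^*}{1-s}=F'(s),\qquad\text{where}\quad F(s):=\rho\ln(1+\kappa s^2)-2\ln(1-s^2).$$

Projecting $(u^*,u^*)$ onto the null space of $B^*$, we obtain

$$\begin{gathered}
\xi_1,\eta_1\approx\frac\lambda{1+s},\qquad\xi_2,\eta_2\approx-\frac\lambda{1-s},\\
\xi_3,\eta_3,\xi_4,\eta_4\approx-1,\qquad\xi_j,\eta_j\approx0\ \ (j\ge5),
\end{gathered} \tag{4.4}$$

with $\lambda:=F'(s)/\big(2(1+s)^{-2}+2(1-s)^{-2}\big)$. By the definition of $K$,

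$$F'(s)=4Ks\,(1+O(s^2)),\qquad\lambda=Ks\,(1+O(s^2)). \tag{4.5}$$

Since $|\sigma|\le2$, both $|\lambda|$ and $\delta$ are $\Theta(1)$, and $|e^Td|=O(1)$. Since $w_1,w_2=\Theta(K)$ and $w_3,w_4\approx0$, we have $\beta=\Theta(K)$.

One of $\xi_1,\xi_2$ is positive and of order 1, so every feasible step is $O(1)$. The indices $j\ge5$ keep the gap above $n'/2$ on the feasible interval. Thus $\phi$ tends to infinity at the far end and attains its minimum. By (2.7), every minimizer is $O(1/K)$, whereas $\bar\theta=\Theta(1)$. So the two line searches agree, and $\phi'(\theta)=0$. The claim about $x_3,y_3,x_4,y_4$ follows from (4.4).

If $w$ and $d$ are replaced by their values at $z^*$, then $\phi(\theta)$ becomes $F(s-\theta\lambda)-F(s)-4\ln(1+\theta)$. For $\theta=O(1/K)$ all denominators in the formula for $\phi'$ are near 1. Hence

$$s^+\approx s-\theta\lambda=O(1/K),\qquad0=\phi'(\theta)\approx-\lambda F'(s^+)-\frac4{1+\theta}.$$

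By (4.5), $K^2ss^+(1+\theta)=-1+O(K^{-2})$. So $s$ and $s^+$ have opposite signs, and $\sigma^+=-\sigma-\theta+O(K^{-2})$. Finally,

$$\theta\approx\frac{s-s^+}\lambda=\frac{1+\exp(\sigma^+-\sigma)}K\,\big(1+O(K^{-2})\big)=\frac{1+\exp(-2\sigma)}K+O(K^{-2}),$$

which gives (4.3). ∎

Suppose $|\sigma|\le1$ at a pinned point. Then $|\sigma^+|\le2$ by (4.3). If the next point is also pinned, a second application gives

$$\sigma^{++}=\sigma-\frac{2\sinh2\sigma}K+O(K^{-2}).$$

For large $K$, the function $\sigma-2K^{-1}\sinh2\sigma$ is odd and increasing on $[-1,1]$, and its value at 1 is below $1-7/K$. Therefore $|\sigma^{++}|\le1$.

Each step from a pinned point multiplies the four tiny variables by at most $\exp(C_1/K)$, with $C_1$ absolute. They start at $\epsilon$, and $\sqrt\epsilon/\epsilon=\exp(b/16)$. By induction, $z^k$ is pinned for all $k\le Kb/(16C_1)$. At every pinned point the gap is $(2\alpha^2+n')(1+O(K^{-2}))$. We have proved

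**Theorem 2.** Let $n$ be sufficiently large, let $b\ge n^{1/4}$, and let (1.2) hold. The matrix of (4.1) is symmetric and positive definite with condition number below 6, and the starting point (4.2) has $\psi_0\le b$. With either the capped or the unrestricted line search, iteration (2.2) needs $\Omega(b\min\{b,n\})$ iterations to halve the gap.

**Corollary.** Let $n$ be sufficiently large and $t\ge1$.

a) Let $\rho=n+\sqrt n$ and $b\ge0$. Over all positive semi-definite LCP's and starting points with $\psi_0\le b$, the worst-case number of iterations with the capped line search is $\Theta(\sqrt n\,t+b\min\{b,n\})$.

b) Suppose (1.2) holds and $(\rho-n)t\ge n$. Over all positive semi-definite LCP's and starting points with $\psi_0\le(\rho-n)t$, the worst case is $\Theta(n(\rho-n)t)$ with the capped line search, and $\Omega(n(\rho-n)t)$ with the unrestricted one.

*Proof.* The upper bounds come from theorem 1. The lower bounds in (b) are theorem 2 with $b=(\rho-n)t$.

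For (a), take $M=I$, $q=0$ and $x^0=y^0=e$, so that $\psi_0=0$. Then $d=e/\sqrt n$ at every iteration and $\theta\le1/8$, so $\Omega(\sqrt n\,t)$ iterations are needed. This suffices if $b<n^{1/4}$. Otherwise theorem 2 supplies the second term. ∎

The quantity in (b) is $n^2t$ for $\rho=2n$, and $n^{3/2}t$ for $\rho=n+\sqrt n$. With the latter $\rho$ and $b=n$, the symmetrically scaled methods of [7, 9] halve the gap of (4.1) in $O(n)$ iterations, against $\Omega(n^2)$ here. Todd's preference for symmetric scaling is thus justified by a full factor $n$ when the start is badly centered.

## 5. *Intermediate scalings*

Preserving the semi-definiteness of $M$ is not necessary for removing this factor. For $0\le p\le1$, follow the separate scaling by multiplying the $j$th components of both vectors by $w_j^{p/2}$. The case $p=0$ is the scaling of [6], and $p=1$ is, up to a scalar, the symmetric scaling of [7, 9]. For $p<1$ the scaled matrix need not be semi-definite.

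In the coordinates of (2.2), the normalized projected steepest descent direction for this scaling is the solution $d=(\xi,\eta)$ of

$$\Delta:=\max\Big\{u^T(\xi+\eta):\ (\xi,\eta)\in L,\ \sum_jw_j^p(\xi_j^2+\eta_j^2)\le1\Big\}. \tag{5.1}$$

The case $p=1$ of the next result is theorem 1 of [9], up to constants.

**Theorem 3.** Suppose $M$ is positive semi-definite, (1.2) holds, and $1/2\le p\le1$. Let $d$ solve (5.1), and let $\theta=R^{-p/2}/32$ with $R$ as in lemma 1. Then $z^+\in S_{++}$ and $f(z^+)\le f(z)-.01$. Hence $O((\rho-n)t+\psi_0)$ such iterations divide the gap by $2^t$.

*Proof.* The vector in (2.4) shows that

$$\Delta^2\ge w_{\min}^{1-p}R=(w_{\min}R)^{1-p}R^p\ge R^p/2.$$

By lemma 1, $1/w_{\min}\le4R$. Also $R\ge(w_{\max}-1)^2/w_{\max}\ge w_{\max}-2$, so $1\le w_{\max}\le5R$. Using $1-p\le p$, we get

$$\|d\|^2\le w_{\min}^{-p}\le4R^p,\qquad2\beta\le w_{\max}^{1-p}\le5R^p.$$

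In particular $\theta\|d\|\le1/16$, so $z^+\in S_{++}$. Inequality (2.6) holds for every direction in $L$, and now $\phi'(0)=-\Delta$. Therefore

$$\phi(\theta)\le-\theta\Delta+\theta^2(2\beta+\|d\|^2)\le-\frac1{32\sqrt2}+\frac9{1024}<-.01.\qquad∎$$

These proofs require of a scaling only that the squared slope dominate the curvature of the gap and of the barrier. For $1/2\le p\le1$ this holds at every point. For separate scaling it can fail at individual points, but with the step rules of theorem 1 it holds on average once the early epochs have passed.

## References

1. H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," Annals of the Institute of Statistical Mathematics 11 (1959) 1-16.

2. F. Alvarez, J. Bolte and O. Brahic, "Hessian Riemannian gradient flows in convex programming," SIAM Journal on Control and Optimization 43 (2004) 477-501.

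3. A. De Marchi, Y. Malitsky and A.B. Taylor, "Mirror descent algorithms with logarithmic barriers," arXiv:2608.22834 (2026).

4. C.C. Gonzaga and M.J. Todd, "An $O(\sqrt nL)$-iteration large-step primal-dual affine algorithm for linear programming," SIAM Journal on Optimization 2 (1992) 349-359.

5. M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538 (Springer, Berlin, 1991).

6. M. Kojima, N. Megiddo and Y. Ye, "An interior point potential reduction algorithm for the linear complementarity problem," Mathematical Programming 54 (1992) 267-279.

7. M. Kojima, S. Mizuno and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," Mathematical Programming 50 (1991) 331-342.

8. H. Lu, R.M. Freund and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," SIAM Journal on Optimization 28 (2018) 333-354.

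9. M.J. Todd, "Projected scaled steepest descent in Kojima-Mizuno-Yoshise's potential reduction algorithm for the linear complementarity problem," Technical Report 950, School of Operations Research and Industrial Engineering, Cornell University (Ithaca, NY, 1990).

10. Y. Ye, "A further result on the potential reduction algorithm for the P-matrix linear complementarity problem," manuscript, The University of Iowa (Iowa City, IA, 1988).

11. Y. Ye and P.M. Pardalos, "A class of linear complementarity problems solvable in polynomial time," Linear Algebra and its Applications 152 (1991) 3-17.
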